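# A Centered Pooled Bewley Estimator of Long Run Relationships in Short and Long Heterogeneous Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pooled Bewley (PB) estimator of Chudik, Pesaran and Smith (2023) is asymptotically normal when $n$ grows like $T^\theta$ with $0<\theta<2$. A closed-form modification is constructed whose estimating equations have mean exactly zero for every unit and every $T\ge3$. It is $T\sqrt n$-consistent and asymptotically normal as $n\to\infty$, whether $T$ is fixed or grows at any rate. Moments of any order above four suffice, no inverse-moment conditions are needed, and for large $T$ the variance does not exceed that of PB. The long-run coefficient is shown to be consistently estimable if and only if $T\ge2$. Under a rank condition, the method extends to any finite lag order and to cross-sectional dependence of any strength in the outcome equation.

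## 1 Introduction

Many panel applications involve a long-run relationship that is common to all units, although each unit adjusts to it at its own speed. Available estimators include the Pooled Mean Group (PMG) estimator of Pesaran, Shin and Smith (1999), the panel fully modified OLS of Pedroni (2001), and the panel dynamic OLS of Mark and Sul (2003). The closest work to this paper is Chudik, Pesaran and Smith (2023), hereafter CPS, whose PB estimator is based on the transform of Bewley (1979).

Theorem 1 of CPS gives asymptotic normality at the rate $T\sqrt n$ when $n=\Theta(T^\theta)$ and $0<\theta<2$. They point out that the limit ceases to be centered when $n$ is of order $T^2$, and they study jackknife and bootstrap corrections by simulation. The pooled minimum eigenvalue estimator of Chudik, Pesaran and Smith (2025) covers more general processes, but its asymptotic normality also requires $\theta<2$. Ng and Gospodinov (2026) study cross-section regressions in time averages. Their baseline theory assumes strict exogeneity in the levels equation, and robustness to endogeneity comes from a long averaging window.

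We show that the CPS model requires no large-$T$ approximation. Four observations per unit ($T=3$) give a linear moment condition that identifies the long-run coefficient for any configuration of the short-run parameters. Longer panels give a second exact moment condition, whose signal grows in proportion to $T$. The centered pooled Bewley (CPB) estimator combines the two, and its $t$-ratio is asymptotically standard normal uniformly over $T\ge3$.

The literature on short panels with heterogeneous dynamics addresses other parameters or models. Chamberlain (2022) and Lee (2025) document failures of point identification with predetermined regressors. Mavroeidis, Sasaki and Welch (2015) and Pesaran and Yang (2024) estimate the distribution or the moments of autoregressive coefficients. Tang and Yu (2026) recover a coefficient density when the coefficients are conditionally independent of the regressors. In the present paper the short-run coefficients and shock distributions are unit-specific and may be related in any way. Han, Phillips and Sul (2014) obtain inference for any ratio of $n$ to $T$, but with homogeneous dynamics.

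The construction uses several familiar devices. Lagged instruments for a differenced equation are due to Anderson and Hsiao (1981), and estimating weights on a small initial sample goes back at least to Bickel (1982). Moments based on constant variances appear in Ahn and Schmidt (1995). Section 3 uses products of shocks and leads, as in local projections (Jordà, 2005), and Prony's method for recovering a recurrence. The new step is to arrange these devices in time so that products of unit-specific parameters are estimated without bias.

Section 2 defines the estimator and gives the main results. Section 3 treats higher-order dynamics and cross-sectional dependence, and Section 4 offers concluding remarks. Proofs are in Appendix A.

## 2 Centered pooled Bewley estimator of long-run relationships

The CPS model is

$$\Delta y_{it}=c_i-\alpha_i(y_{i,t-1}-\beta x_{i,t-1})+\delta_i\Delta x_{it}+v_{it},\qquad \Delta x_{it}=u_{it},\tag{1}$$

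where $\mathbf z_{it}=(y_{it},x_{it})'$ is observed for $i=1,\dots,n$ and $t=0,1,\dots,T$. Put $\rho_i=1-\alpha_i$, $\gamma_i=\delta_i-\beta$ and $\phi_i=\delta_i-\alpha_i\beta$. The letters $K$ and $\epsilon$ denote positive constants that do not depend on $i$, $n$ or $T$.

**Assumption 1 (Coefficients).** $\sup_i|\rho_i|<1$ and $\sup_i|\delta_i|<K$.

**Assumption 2 (Shocks).** The variables $u_{it}$ and $v_{it}$, for $i\ge1$ and $t\in\mathbb Z$, are mutually independent with zero means, and their distributions do not depend on $t$. Their variances satisfy $\sigma_{xi}^2,\sigma_{vi}^2\ge\epsilon$. For some $\nu>4$, $E|u_{it}|^\nu+E|v_{it}|^\nu<K$.

**Assumption 3 (Initial values).** There are constants $|\mu_{i1}|,|\mu_{i2}|<K$ such that $c_i=\alpha_i(\mu_{i1}-\beta\mu_{i2})$, $x_{i0}=\mu_{i2}$ and $y_{i0}=\mu_{i1}+\xi_{i0}$, where

$$\xi_{it}=\sum_{j\ge0}\rho_i^j(\gamma_iu_{i,t-j}+v_{i,t-j}).$$

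**Remark 1.** CPS require 16 moments of $v_{it}$ and 8 of $u_{it}$. Their Assumption 4, on inverse moments of sample eigenvalues, is dropped here. A bound on $\delta_i$ and lower bounds on $\sigma_{xi}^2$ and $E\xi_{it}^2$ are used in their proofs. Our lower bound on $\sigma_{vi}^2$ is slightly stronger than the last of these, but is not needed to recover their limit (Remark 3).

We omit the subscript $i$ when discussing one unit. The Bewley form and the first difference of (1) are

$$\alpha(y_t-\beta x_t)+\rho\Delta y_t-\phi\Delta x_t=c+v_t,\tag{2}$$

$$\Delta y_{t+1}-\rho\Delta y_t=\delta u_{t+1}-\phi u_t+v_{t+1}-v_t.\tag{3}$$

The first moment function uses only dates 0 to 3. With the bounded instrument $\zeta=\arctan y_0$, let

$$g_1(b)=\zeta\big[(\Delta y_2-\Delta y_1)\Delta x_3(\Delta y_3-b\Delta x_3)-\Delta y_1\Delta x_2\Delta y_3\big].\tag{4}$$

Lemma A.3 shows that

$$Eg_1(b)=\alpha^2\sigma_x^2E(\zeta\xi_0)\,(\beta-b),\qquad E(\zeta\xi_0)\ge\epsilon.\tag{5}$$

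The slope has the same sign for every unit, so it cannot cancel when units are pooled.

The second moment function is built from a contrast. Given integers $m$ and $q$, put $W=T-m$, and for any series $w_t$ define

$$J(w)=\frac1{W^2}\sum_{\substack{m<t'<s\\ s+q\le t\le T}}\Delta x_s\,(w_t-w_{t'}),\tag{6}$$

where the sum is over triples $(t',s,t)$. For $q=0$ this is the sample covariance of $x_t$ and $w_t$ over dates $m+1,\dots,T$. In this section $q=1$, which removes the contemporaneous products.

If $T<12$, set $g_2(b)=0$. Otherwise let $\ell=\lfloor\sqrt T\rfloor$ and $m=2\ell+3$, so that $W\ge3$. Write $\langle\cdot\rangle$ for elementwise clipping to $[-\ln T,\ln T]$, and proceed in three steps.

1. Averaging over $t=1,\dots,\ell$, let $\hat s_{xx},\hat s_{xy},\hat s_{yy}$ be the means of $(\Delta x_t)^2$, $\Delta x_t\Delta y_t$ and $(\Delta y_t)^2$. For $j=1,2$, let $\hat{\boldsymbol\pi}_j=(\hat\pi_{jy},\hat\pi_{jx})'$ be the mean of $\Delta\mathbf z_t\Delta y_{t+j}$. Compute
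$$\hat\rho=\frac{\hat{\boldsymbol\pi}_1'\hat{\boldsymbol\pi}_2}{|\hat{\boldsymbol\pi}_1|^2},\qquad \hat\phi=\frac{\hat\rho\hat s_{xy}-\hat\pi_{1x}}{\hat s_{xx}},\qquad \hat\omega=\frac{1-\hat\rho}{\hat\rho\hat s_{yy}-\hat\pi_{1y}-\hat\phi\hat s_{xy}}.$$
Set $\hat{\mathbf h}=\langle\hat\omega\hat{\boldsymbol\pi}_1/|\hat{\boldsymbol\pi}_1|^2\rangle$ and $C=\langle\hat\omega\hat\phi\rangle$. Both are set to zero if a denominator vanishes.

2. With the instrument $\eta_t=\hat{\mathbf h}'\langle\Delta\mathbf z_t\rangle$, compute
$$A=\frac1\ell\sum_{t=\ell+2}^{2\ell+1}\eta_t(\Delta y_{t+1}-\Delta y_{t+2}),\qquad B=\frac1\ell\sum_{t=\ell+2}^{2\ell+1}\eta_t\Delta y_{t+2}.$$

3. Define
$$g_2(b)=A\,J(y-bx)+B\,J(\Delta y)-C\,J(\Delta x).\tag{7}$$

The vector $(A,B,C)$ estimates $\omega\cdot(\alpha,\rho,\phi)$, where $\omega=\alpha/\sigma_v^2$. Thus (7) is a weighted sample version of (2).

The function $\mathbf g_i(b)=(g_{1i}(b),g_{2i}(b))'$ is affine in $b$, say $\mathbf g_i(b)=\mathbf g_i(0)-b\,\mathbf d_i$. With $\hat{\mathbf D}=(nT)^{-1}\sum_i\mathbf d_i$, the CPB estimator and its variance estimator are

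$$\tilde\beta=\frac{\hat{\mathbf D}'\sum_{i=1}^n\mathbf g_i(0)}{nT|\hat{\mathbf D}|^2},\qquad \tilde\Omega=\frac{\sum_{i=1}^n\big[\hat{\mathbf D}'\mathbf g_i(\tilde\beta)\big]^2}{n|\hat{\mathbf D}|^4}.\tag{8}$$

They may be defined arbitrarily when $\hat{\mathbf D}=\mathbf 0$.

### 2.1 Asymptotic results

Applying $J$ to (2) and inserting the result in (7) gives

$$g_2(\beta)=\frac A\alpha J(v)+\Big(B-\frac{\rho A}\alpha\Big)J(\Delta y)+\Big(\frac{\phi A}\alpha-C\Big)J(u).\tag{9}$$

The coefficients are determined by date $m$. Given the history up to that date, $J(v)$ and $J(u)$ have zero means. The conditional mean of $J(\Delta y)$ is generally nonzero, but it is nonrandom, and by (3) its coefficient has mean exactly zero. Hence (9) is centered however inaccurate Step 1 may be. That step matters only for precision.

**Theorem 1.** *Suppose that (1) and Assumptions 1–3 hold.*

*(a) $E\mathbf g_i(\beta)=\mathbf 0$ for every $i$ and every $T\ge3$.*

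*(b) There are nonrandom $\Omega_{nT}\in[\epsilon,K]$ such that, as $n\to\infty$ along any sequence $T=T_n\ge3$, bounded or not,*

$$\frac{T\sqrt n(\tilde\beta-\beta)}{\sqrt{\Omega_{nT}}}\to_dN(0,1),\qquad \tilde\Omega-\Omega_{nT}\to_p0 .$$

*(c) Let $\lambda_n=n^{-1}\sum_i\alpha_i^2\sigma_{xi}^2/\sigma_{vi}^2$. Then $\Omega_{nT}-6/\lambda_n\to0$ as $T\to\infty$, uniformly in $n$.*

Since the sequence $T_n$ is arbitrary, the coverage of the usual normal interval converges to its nominal level uniformly over $T\ge3$.

**Remark 2.** The PB variance in Theorem 1 of CPS is the limit of

$$\Omega_n^{PB}=6\,\frac{n^{-1}\sum_i\sigma_{xi}^2\sigma_{vi}^2/\alpha_i^2}{\big(n^{-1}\sum_i\sigma_{xi}^2\big)^2}.$$

By the Cauchy–Schwarz inequality, $6/\lambda_n\le\Omega_n^{PB}$, with equality only if $\alpha_i/\sigma_{vi}$ is the same for all units. For example, with common variances and $\alpha_i$ split evenly between 0.1 and 0.5, the PB variance is 6.76 times that of CPB. The value $6/\lambda_n$ is also the large-sample value of the inverse information used for PMG inference.

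**Remark 3.** Replacing $\hat\omega$ by $1/(1-\hat\rho)$ reproduces the limit distribution of CPS as $n,T\to\infty$ at arbitrary relative rates. For this version, $\sigma_{vi}^2\ge\epsilon$ can be replaced by $E\xi_{it}^2\ge\epsilon$ together with their condition that both averages in $\Omega_n^{PB}$ have positive limits.

### 2.2 The minimum number of periods

Theorem 1 leaves out only $T=1$ and $T=2$.

**Proposition 1.** *Suppose that (1) and Assumptions 1–3 hold.*

*(a) If $T=1$, then $\beta$ is not identified in general, even when the units are identical and the shocks are Gaussian.*

*(b) If $T=2$ and $\beta$ lies in a known compact interval, then $\beta$ can be estimated consistently.*

*(c) If $T=2$, $\nu\ge6$ and $Eu_{it}^3=0$ for all $i$, then $\beta$ can be estimated $\sqrt n$-consistently.*

## 3 Higher-order dynamics and cross-sectional dependence

Fix $p\ge1$, let $L$ be the lag operator, and consider

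$$y_{it}=\mu_i+\beta x_{it}+\xi_{it}+f_{it},\qquad a_i(L)\xi_{it}=\theta_i(L)u_{it}+v_{it},\qquad\Delta x_{it}=u_{it}.\tag{10}$$

Here $a_i(z)=\sum_{j=0}^pa_{ij}z^j$ with $a_{i0}=1$, the polynomial $\theta_i$ has degree at most $p-1$, and $\xi_{it}$ is stationary. The constants $\mu_i$ and $x_{i0}$ are arbitrary. When $f_{it}=0$, this is the autoregressive distributed lag model of order $(p,p)$ with long-run coefficient $\beta$. Define the responses $\psi_{ih}$ of $\Delta y$ to $u$, and their determinant $H_i$, by

$$\sum_{h\ge0}\psi_{ih}z^h=\beta+\frac{(1-z)\theta_i(z)}{a_i(z)},\qquad H_i=\det[\psi_{i,p+k-j}]_{k,j=1}^p.\tag{11}$$

**Assumption 4 (Dynamics and dependence).**

(i) The roots of $a_i$ have modulus at least $1+\epsilon$, and the coefficients of $\theta_i$ are bounded by $K$.

(ii) $\liminf_nn^{-1}\sum_iH_i^2>0$.

(iii) The array $\{f_{it}\}$ is independent of $\{u_{it},v_{it}\}$, and $E|\sum_{t=s+1}^{s+k}f_{it}|^\nu\le Kk^{\nu/2}$ for all $i$, $s$ and $k\ge1$.

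**Remark 4.** Part (ii) asks that, for a positive fraction of units, the transfer function in (11) stays away from those of order below $p$. For $p=1$, $H_i=-\alpha_i\gamma_i$. Theorem 1 needs no such condition. Part (iii) does not restrict dependence across $i$, and so allows strong factors with heterogeneous loadings.

Put $s_k=(k-1)(2p+1)+1$ for $k=1,\dots,2p$. For each unit form two $p\times(p+1)$ matrices, with rows $k=1,\dots,p$ and columns $j=0,\dots,p$:

$$R_{kj}=\Delta x_{s_k}\Delta y_{s_k+p+k-j},\qquad R^*_{kj}=\Delta x_{s_{p+k}}\Delta y_{s_{p+k}+p+k-j}.$$

Let $M_j(\mathbf R)$ be $(-1)^j$ times the determinant of $\mathbf R$ with column $j$ deleted. Using (6) with $m=2p(2p+1)$ and $q=p$, define

$$g(b)=\sum_{j=0}^pA_j\,J\big(L^j(y-bx)\big),\qquad A_j=M_j(\mathbf R)M_0(\mathbf R^*).\tag{12}$$

Compute $\tilde\beta$ and $\tilde\Omega$ from (8) with this scalar moment function.

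**Theorem 2.** *Suppose that (10), Assumption 2 with $\nu>8p+4$, and Assumption 4 hold. As $n\to\infty$ along any sequence $T=T_n\ge4p^2+3p+2$,*

$$\frac{T\sqrt n(\tilde\beta-\beta)}{\sqrt{\tilde\Omega}}\to_dN(0,1),\qquad\tilde\Omega=O_p(1).$$

The rate is again $T\sqrt n$. The standard error needs no adjustment for cross-sectional dependence, because (12) is centered conditionally on the whole array $\{f_{it}\}$.

## 4 Conclusion

In the CPS model, heterogeneous short-run dynamics can be removed exactly. The resulting estimator supports normal inference for every $T\ge3$, and in long panels it is at least as precise as PB.

The results are asymptotic in $n$, and no simulation evidence is offered. The block lengths and weights were chosen to keep the proofs simple, and may be costly in moderate samples. Like the theorem of CPS, ours take $\Delta x_{it}$ to be independent over time and across units. Exact centering with serially correlated $\Delta x_{it}$ is not addressed, nor is the best rate when $T=2$ and the shocks are skewed.

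## Appendix A: Mathematical derivations

### A.1 Notations and definitions

Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_k=(E|X|^k)^{1/k}$. Let $\mathcal F_t$ be generated by a unit's shocks up to date $t$. Except in Lemma A.6 and the proof of Theorem 2, $r$ is a fixed number in $(2,\nu/2)$. All bounds are uniform in $i$.

Call a series *stable* if it has the form $w_t=\sum_{j\ge0}\mathbf c_j'(u_{t-j},v_{t-j})'$ with $\sum_j|\mathbf c_j|\le K$. Under (1) and Assumptions 1–3,

$$y_t=\mu_1+\beta(x_t-x_0)+\xi_t,\qquad \xi_t=\rho\xi_{t-1}+\gamma u_t+v_t,\qquad\Delta y_t=-\alpha\xi_{t-1}+\delta u_t+v_t.\tag{A.1}$$

Thus $\xi_t$ and $\Delta y_t$ are stable. Also $\alpha\ge\epsilon$ and $E\xi_t^2\ge\sigma_v^2\ge\epsilon$.

We use two published inequalities for independent zero-mean variables $\varepsilon_j$. If $\|\varepsilon_j\|_\nu\le K$ with $\nu\ge4$, Theorem 2 of Whittle (1960) gives, for nonrandom $\mathbf a$ and $\mathbf Q$,

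$$\|\mathbf a'\boldsymbol\varepsilon\|_\nu\le K|\mathbf a|,\qquad\|\boldsymbol\varepsilon'\mathbf Q\boldsymbol\varepsilon-E\boldsymbol\varepsilon'\mathbf Q\boldsymbol\varepsilon\|_{\nu/2}\le K|\mathbf Q|.\tag{A.2}$$

For $1\le k\le2$, von Bahr and Esseen (1965) give

$$E\Big|\sum_j\varepsilon_j\Big|^k\le2\sum_jE|\varepsilon_j|^k.\tag{A.3}$$

### A.2 Lemmas: Statements and proofs

**Lemma A.1.** *Under Assumption 2, let $w$ and $w^*$ be stable. Then $\|w_t\|_\nu\le K$, and for any finite nonrandom matrix $\mathbf Q$,*

$$\Big\|\sum_{s,t}Q_{st}\big(w_sw_t^*-Ew_sw_t^*\big)\Big\|_{\nu/2}\le K|\mathbf Q|.$$

**Proof.** First truncate the filters at a finite lag. The stacked series are then $\mathbf F\boldsymbol\varepsilon$ and $\mathbf F^*\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ collects the shocks. Both matrices have absolute row and column sums at most $K$, and hence spectral norms at most $K$. Therefore $|\mathbf F'\mathbf Q\mathbf F^*|\le K|\mathbf Q|$, and (A.2) gives both claims. The truncated series converge in $L^\nu$ by (A.2), so the bounds pass to the limit. ∎

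**Lemma A.2.** *Under Assumption 2, fix $q\ge1$. Let $m\ge q$, $W\ge q+2$ and $\varkappa=W^{-2}\binom{W-q+1}3$.*

*(i) $J$ vanishes on constants, $EJ(v)=0$, and $EJ(L^ju)=0$ for $0\le j<q$.*

*(ii) $E[J(v)^2]=\sigma_x^2\sigma_v^2\varkappa(W-q)/W^2$.*

*(iii) For $0\le j\le q$, $EJ(L^jx)=\sigma_x^2\varkappa$ and $\|J(L^jx)\|_{\nu/2}\le KT$.*

*(iv) If $w$ is stable, $\|J(w)\|_{\nu/2}\le K$.*

*(v) If $w$ is stable, or $w=L^jx$ with $0\le j\le q$, then $E[J(w)\mid\mathcal F_m]=EJ(w)$.*

**Proof.** Let $P_s=s-m-1$ and $F_s=\max(T-s-q+1,0)$ count the admissible $t'$ and $t$ in (6). The number of triples is $\sum_sP_sF_s=W^2\varkappa$, and

$$J(w)=\frac1W\sum_{s,t=m+1}^Tk_{st}u_sw_t,\qquad k_{st}=\begin{cases}-F_s/W,&t<s,\\0,&s\le t<s+q,\\P_s/W,&t\ge s+q.\end{cases}\tag{A.4}$$

Part (i) follows from (6), the independence of $u$ and $v$, and the zeros in (A.4). For (ii), $E[J(v)^2]=\sigma_x^2\sigma_v^2W^{-2}\sum_{s,t}k_{st}^2$, and $\sum_tk_{st}^2=P_sF_s(W-q)/W^2$.

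For (iii), every triple has $t'-j<s\le t-j$, so $E[u_s(x_{t-j}-x_{t'-j})]=\sigma_x^2$. Moreover $J(L^jx)$ is a quadratic form in at most $W+q$ shocks, with matrix entries bounded by one. Now apply (A.2).

For (iv), $|k_{st}|\le1$, so Lemma A.1 bounds the centered part. The mean is at most $W^{-1}\sum_{s,t}|Eu_sw_t|\le K$ in absolute value.

For (v), write $w_t$ as an $\mathcal F_m$-measurable term plus a linear form in shocks dated after $m$. For $s>m$, the product of $u_s$ with the first term has zero conditional mean. Its product with the second is independent of $\mathcal F_m$. ∎

In the next three lemmas Assumptions 1–3 hold. We write $g_k=g_k(\beta)$, and $d_k$ for the coefficient of $-b$ in $g_k(b)$.

**Lemma A.3.** *Equation (5) holds. Moreover $Ed_1\ge\epsilon$, $Eg_1^2\ge\epsilon$ and $\|g_1\|_r+\|d_1\|_r\le K$.*

**Proof.** From (A.1),

$$E[u_3(\Delta y_3-bu_3)\mid\mathcal F_2]=(\delta-b)\sigma_x^2,\qquad E[u_2\Delta y_3\mid\mathcal F_1]=-\alpha\gamma\sigma_x^2,$$

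$$E[\Delta y_2-\Delta y_1\mid\mathcal F_0]=\alpha^2\xi_0,\qquad E[\Delta y_1\mid\mathcal F_0]=-\alpha\xi_0.$$

Hence $E[g_1(b)\mid\mathcal F_0]=\alpha^2\sigma_x^2\zeta\xi_0(\delta-b-\gamma)$, and $\delta-\gamma=\beta$.

Since $E\xi_0^2\ge\epsilon$ and $E\xi_0^4\le K$, there is a constant $K_1$ with $E[\xi_0^2\mathbf 1(|\xi_0|\le K_1)]\ge\epsilon/2$. Monotonicity of $\arctan$ and the mean value theorem give

$$E(\zeta\xi_0)=E\big[\{\arctan(\mu_1+\xi_0)-\arctan\mu_1\}\xi_0\big]\ge\frac{\epsilon/2}{1+(K+K_1)^2}.$$

This proves (5) and $Ed_1\ge\epsilon$. By Cauchy–Schwarz it also gives $E\zeta^2\ge\epsilon$.

If $\varepsilon$ has zero mean and is independent of $(X,Y)$, then $E(X+Y\varepsilon)^2\ge EY^2E\varepsilon^2$. The coefficient of $v_3$ in $g_1$ is $\zeta[(\Delta y_2-\Delta y_1)u_3-\Delta y_1u_2]$. The coefficient of $u_3$ in this expression is $\zeta(\Delta y_2-\Delta y_1)$, in which $v_2$ has coefficient $\zeta$. Three applications give $Eg_1^2\ge\sigma_v^4\sigma_x^2E\zeta^2\ge\epsilon$.

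Finally, let $S=\Delta y_3+\alpha\rho\xi_1$, which is linear in shocks dated 2 and 3. Then $d_1=\zeta(\Delta y_2-\Delta y_1)u_3^2$ and

$$g_1=\zeta\big[(\Delta y_2-\Delta y_1)u_3(-\alpha\xi_2+\gamma u_3+v_3)-\Delta y_1u_2(-\alpha\rho\xi_1+S)\big].$$

Apart from the bounded factor $\zeta$, each term is a product of two independent factors. Each factor is a product of at most two variables bounded in $L^\nu$. Since $2r<\nu$, the moment bounds follow. ∎

**Lemma A.4.** *For $T\ge12$, the variables $A,B,C$ are $\mathcal F_m$-measurable, $E(\alpha B-\rho A\mid\mathcal F_3)=0$, and $\|(A,B,C)\|_\nu\le K(\ln T)^2$. As $T\to\infty$, $\|(A,B,C)-\omega(\alpha,\rho,\phi)\|_r\to0$.*

**Proof.** Measurability follows from the dates used. The $L^\nu$ bound follows from $|\eta_t|\le2(\ln T)^2$ and $|C|\le\ln T$. Next,

$$\alpha B-\rho A=\frac1\ell\sum_{t=\ell+2}^{2\ell+1}\eta_t(\Delta y_{t+2}-\rho\Delta y_{t+1}).$$

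Each $\eta_t$ is $\mathcal F_t$-measurable, because $\hat{\mathbf h}$ is $\mathcal F_{\ell+2}$-measurable. By (3), each summand has zero mean given $\mathcal F_t$, and $\mathcal F_t\supset\mathcal F_3$.

Let $\hat{\mathbf s}$ collect the seven averages in Step 1. Write $\mathbf s$ for its mean, with components denoted without hats. Multiply (3) by $\Delta\mathbf z_{t-1}$, $u_t$ and $\Delta y_t$ in turn and take expectations. This gives

$$\boldsymbol\pi_2=\rho\boldsymbol\pi_1,\qquad\pi_{1x}=\rho s_{xy}-\phi s_{xx},\qquad\pi_{1y}=\rho s_{yy}-\phi s_{xy}-\sigma_v^2.$$

Also $(1,-\beta)\boldsymbol\pi_1=-\alpha E(\xi_t\Delta\xi_t)=-\alpha^2E\xi_t^2$, so $|\boldsymbol\pi_1|\ge\epsilon$.

Evaluated at $\mathbf s$ and without clipping, Step 1 therefore returns $\mathbf h=\omega\boldsymbol\pi_1/|\boldsymbol\pi_1|^2$ and $\omega\phi$. The vector $\mathbf s$ is bounded and all denominators are at least $\epsilon$. Hence this map is Lipschitz on a ball around $\mathbf s$, with radius and constant independent of $i$.

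By Lemma A.1, $P(|\hat{\mathbf s}-\mathbf s|>\ell^{-1/4})\le K\ell^{-1/2}$. Outside this event the clipping in Step 1 is inactive for large $T$. So for each fixed $k\ge1$,

$$\|\hat{\mathbf h}-\mathbf h\|_k+\|C-\omega\phi\|_k\le K\big(\ell^{-1/4}+\ell^{-1/(2k)}\ln T\big)\to0.$$

Let $\tilde{\boldsymbol\pi}_j=\ell^{-1}\sum_{t=\ell+2}^{2\ell+1}\langle\Delta\mathbf z_t\rangle\Delta y_{t+j}$, and take $r'\in(r,\nu/2)$. We have

$$\|\langle\Delta\mathbf z_t\rangle-\Delta\mathbf z_t\|_{2r'}\le K(\ln T)^{1-\nu/(2r')}\to0.$$

Cauchy–Schwarz and Lemma A.1 then give $\|\tilde{\boldsymbol\pi}_j-\boldsymbol\pi_j\|_{r'}\to0$. Now $A=\hat{\mathbf h}'(\tilde{\boldsymbol\pi}_1-\tilde{\boldsymbol\pi}_2)$ and $B=\hat{\mathbf h}'\tilde{\boldsymbol\pi}_2$, while $\mathbf h'\boldsymbol\pi_1=\omega$ and $\mathbf h'\boldsymbol\pi_2=\omega\rho$. Hölder's inequality with $1/k=1/r-1/r'$ completes the proof. ∎

**Lemma A.5.** *For every $T\ge3$, $E(g_2\mid\mathcal F_3)=0$ and $\|g_2\|_r+\|d_2/T\|_r\le K$. As $T\to\infty$,*

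$$Eg_2^2\to\omega^2\sigma_x^2\sigma_v^2/6,\qquad Ed_2/T\to\omega\alpha\sigma_x^2/6.$$

**Proof.** We may assume $T\ge12$. Put $U_1=B-\rho A/\alpha$ and $U_2=\phi A/\alpha-C$. By (9) and Lemma A.2(i) and (v),

$$E(g_2\mid\mathcal F_m)=U_1\,EJ(\Delta y).$$

Lemma A.4 now gives $E(g_2\mid\mathcal F_3)=0$.

For $t>m$, $\Delta y_t$ equals $-\alpha\rho^{t-m-1}\xi_m$ plus a linear form in shocks dated after $m$. Thus $J(\Delta y)=J^0+\xi_mJ^1$, where $J^0$ and $J^1$ are independent of $\mathcal F_m$. By (A.4), $J^1$ is linear in $u_{m+1},\dots,u_T$ with coefficients bounded by $K/W$. Hence $\|J^1\|_r\le KW^{-1/2}$, and Lemma A.2(iv) then gives $\|J^0\|_r\le K$.

The variables $J(v)$, $J(u)$ and $J(x)$ are also independent of $\mathcal F_m$. Therefore (9) yields

$$\|g_2-\omega J(v)\|_r\le K\Big(\|A/\alpha-\omega\|_r+\|U_1\|_r+\|U_2\|_r+W^{-1/2}\|U_1\|_{2r}\|\xi_m\|_{2r}\Big).$$

By Lemma A.4, the right side is bounded over all $T\ge12$ and tends to zero. Since $W/T\to1$ and $\varkappa/T\to1/6$, Lemma A.2(ii) and (iv) give the claims for $g_2$.

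Finally, $d_2=AJ(x)$ is a product of independent factors. Lemmas A.2(iii) and A.4 give the claims for $d_2$. ∎

**Lemma A.6.** *For each $n$, let $(\mathbf g_i,\mathbf d_i)$, $i\le n$, be independent pairs of vectors of fixed dimension. Put $\mathbf g_i(b)=\mathbf g_i-(b-\beta)\mathbf d_i$ and*

$$\mathbf D=\frac1{nT}\sum_iE\mathbf d_i,\qquad S^2=\frac1n\sum_iE(\mathbf D'\mathbf g_i)^2,\qquad\Omega_{nT}=\frac{S^2}{|\mathbf D|^4}.$$

*Suppose that, for some $r>2$,*

$$E\mathbf g_i=\mathbf 0,\qquad\frac1n\sum_iE\big(|\mathbf g_i|^r+|\mathbf d_i/T|^r\big)\le K,\qquad|\mathbf D|\ge\epsilon,\qquad S^2\ge\epsilon.$$

*Then the estimators (8) satisfy the conclusions of Theorem 1(b), uniformly over all arrays with the given $r$, $K$ and $\epsilon$.*

**Proof.** The hypotheses bound $\Omega_{nT}$ away from zero and infinity. By Chebyshev's inequality, $\hat{\mathbf D}-\mathbf D=O_p(n^{-1/2})$ and $n^{-1/2}\sum_i\mathbf g_i=O_p(1)$. Hence

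$$T\sqrt n(\tilde\beta-\beta)=\frac{\hat{\mathbf D}'n^{-1/2}\sum_i\mathbf g_i}{|\hat{\mathbf D}|^2}=\frac{n^{-1/2}\sum_i\mathbf D'\mathbf g_i}{|\mathbf D|^2}+o_p(1).$$

The Lyapunov ratio of the last sum is at most $Kn^{1-r/2}$, which gives the normal limit.

By (A.3) with $k=\min(r/2,2)$, we have $n^{-1}\sum_i(\mathbf g_i\mathbf g_i'-E\mathbf g_i\mathbf g_i')\to_p\mathbf 0$. In addition,

$$\frac1n\sum_i|\mathbf g_i(\tilde\beta)-\mathbf g_i|^2=T^2(\tilde\beta-\beta)^2\,\frac1n\sum_i|\mathbf d_i/T|^2=O_p(n^{-1}).$$

Thus $\tilde\Omega-\Omega_{nT}\to_p0$. The argument applies along every sequence of admissible arrays, so the convergence is uniform. ∎

### A.3 Proofs of the main results

**Proof of Theorem 1.** Lemmas A.3 and A.5 give part (a) and the moment bound required by Lemma A.6.

Write $\mathbf D=(D_1,D_2)'$ and $G_k=n^{-1}\sum_iEg_{ki}^2$. Since $g_1$ is $\mathcal F_3$-measurable, Lemma A.5 implies $E(g_1g_2)=0$. Hence

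$$S^2=D_1^2G_1+D_2^2G_2.$$

By Lemma A.3, $\epsilon/T\le D_1\le K/T$ and $\epsilon\le G_1\le K$. By Lemma A.5 with $\omega_i=\alpha_i/\sigma_{vi}^2$, both $D_2-\lambda_n/6$ and $G_2-\lambda_n/6$ tend to zero as $T\to\infty$, uniformly in $n$. Since $\epsilon\le\lambda_n\le K$, part (c) follows for $\Omega_{nT}=S^2/|\mathbf D|^4$.

It also follows that there is a constant $T_1$ such that $D_2$ and $G_2$ are bounded away from zero for $T>T_1$. For $3\le T\le T_1$, $D_1$ and $G_1$ are bounded away from zero. Thus $|\mathbf D|$ and $S^2$ are bounded away from zero for all $n$ and all $T\ge3$. Lemma A.6 gives part (b).

For Remark 3, put $\omega=1/\alpha$. The proofs of Lemmas A.4 and A.5 then use $E\xi_t^2\ge\epsilon$ but not $\sigma_v^2\ge\epsilon$, and the lower bounds of Lemma A.3 are not needed for large $T$. Lemma A.5 gives $\Omega_{nT}-\Omega_n^{PB}\to0$, and Lemma A.6 applies as before. ∎

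**Proof of Proposition 1.** (a) Take identical Gaussian units with $\delta=\mu_1=\mu_2=0$. By (A.1), the data are equivalent to $(\xi_0,u_1,-\alpha\xi_0+v_1)$. Here $\xi_0$ is independent of $(u_1,v_1)$ and is normal with variance $(\beta^2\sigma_x^2+\sigma_v^2)/(1-\rho^2)$. The law of the data is therefore the same for $\beta$ and $-\beta$.

(b) Put $e=\beta-b$ and $w_t=y_t-b(x_t-x_0)=\mu_1+\xi_t+e(x_t-x_0)$. Define

$$m_1=(w_1^2-w_0^2)u_2^2,\qquad m_2=(w_1^2-w_0^2)u_2(\Delta y_2-bu_2),\qquad m_3=w_2^2-w_1^2.$$

By (A.1) and the stationarity of $\xi_t$,

$$Em_1=\sigma_x^4e(e+2\gamma),\qquad Em_2=\sigma_x^4e(e+2\gamma)(e+\gamma),\qquad Em_3=\sigma_x^2e\,[\alpha e+\rho(e+2\gamma)].$$

Let $\bar m_j(b)$ be the averages of these expectations over $i$. Then $2\bar m_2-e\bar m_1=e\,n^{-1}\sum_i\sigma_{xi}^4(e+2\gamma_i)^2$. Cauchy–Schwarz and $|\rho_i|<1$ give

$$e^2\,\frac1n\sum_i\alpha_i\sigma_{xi}^2\le|\bar m_3|+\big|e(2\bar m_2-e\bar m_1)\big|^{1/2}.\tag{A.5}$$

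Each $m_j$ is a polynomial in $b$ whose coefficients are bounded in $L^{\nu/4}$, and $\nu/4>1$. By (A.3), its sample average differs from $\bar m_j(b)$ by $o_p(1)$, uniformly on the compact interval.

Let $\check\beta$ minimize the norm of the three sample averages over that interval. Since $\bar m_j(\beta)=0$, we have $\bar m_j(\check\beta)\to_p0$ for each $j$. Then (A.5) gives $\check\beta\to_p\beta$.

(c) Let

$$g_0(b)=\zeta\big[u_2(\Delta y_2-\Delta y_1)(\Delta y_2-bu_2)-u_1\Delta y_1\Delta y_2\big].$$

When $Eu_t^3=0$, (A.1) gives

$$\begin{aligned}
E[u_2(\Delta y_2-\Delta y_1)\Delta y_2\mid\mathcal F_0]&=-\alpha\sigma_x^2\xi_0\,\delta(2\rho-1),\\
E[u_1\Delta y_1\Delta y_2\mid\mathcal F_0]&=-\alpha\sigma_x^2\xi_0\,(\delta\rho-\alpha\gamma),\\
E[u_2^2(\Delta y_2-\Delta y_1)\mid\mathcal F_0]&=\alpha^2\sigma_x^2\xi_0.
\end{aligned}$$

Hence $Eg_0(b)=\alpha^2\sigma_x^2E(\zeta\xi_0)(\beta-b)$. The intercept and slope of $g_0$ have bounded variances when $\nu\ge6$. By (5) and Chebyshev's inequality, the root of $\sum_ig_{0i}(b)=0$ is $\sqrt n$-consistent. ∎

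**Proof of Theorem 2.** Let $\mathcal G$ be generated by $\{f_{it}\}$. Given $\mathcal G$, the units are independent and the shocks keep their distributions. We verify the conditions of Lemma A.6 conditionally on $\mathcal G$, with $g=g(\beta)$ and $d=\sum_jA_jJ(L^jx)$.

Assumption 4(i) makes $\xi_t$ stable and gives $a(1)\ge\epsilon$. The lower bound on $T$ gives $W\ge p+2$. Hence $\varkappa\ge\epsilon T$, and $E[J(v)^2]\ge\epsilon$ by Lemma A.2(ii).

*Means of the weights.* Let $\boldsymbol\Psi$ have entries $\psi_{p+k-j}$, for $k=1,\dots,p$ and $j=0,\dots,p$. By (11), $a(z)\sum_h\psi_hz^h$ has degree at most $p$. Thus $\boldsymbol\Psi$ annihilates $(a_0,\dots,a_p)'$. It also annihilates its own vector of signed minors, which is zero unless $\boldsymbol\Psi$ has rank $p$. Since $M_0(\boldsymbol\Psi)=H$ and $a_0=1$, in either case $M_j(\boldsymbol\Psi)=Ha_j$.

For $h\ge0$ we have $E(u_s\Delta y_{s+h}\mid\mathcal F_{s-1},\mathcal G)=\sigma_x^2\psi_h$. Each term in the expansion of $A_j$ contains one entry from each of the $2p$ rows of $\mathbf R$ and $\mathbf R^*$. Each row is determined before the date of the shock that defines the next. Conditioning successively, starting from the last row, gives

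$$E(A_j\mid\mathcal G)=\sigma_x^{4p}H^2a_j.\tag{A.6}$$

*Centering and slope.* The $A_j$ are measurable with respect to $(\mathcal F_m,\mathcal G)$, and $E[J(L^jf)\mid\mathcal F_m,\mathcal G]=0$. Lemma A.2 and (A.6) therefore give

$$E(g\mid\mathcal G)=\sigma_x^{4p}H^2\,EJ\big(\theta(L)u+v\big)=0,\qquad E(d\mid\mathcal G)=\sigma_x^{4p+2}H^2a(1)\varkappa\ge\epsilon H^2T.$$

*Variance.* Let $\xi_t^v$ be the part of $\xi_t$ that is linear in $v_{m+1},\dots,v_t$, with $\xi_t^v=0$ for $t\le m$. Then $a(L)\xi_t^v=v_t$ for $t>m$. Put $g^v=\sum_jA_jJ(L^j\xi^v)$.

The remainder $g-g^v$ does not involve $v_{m+1},\dots,v_T$, so it is conditionally uncorrelated with $g^v$. Apply Jensen's inequality given $\mathcal G$ and all shocks dated after $m$, and use (A.6):

$$E(g^2\mid\mathcal G)\ge E[(g^v)^2\mid\mathcal G]\ge\sigma_x^{8p}H^4E[J(v)^2]\ge\epsilon H^4.$$

By Assumption 4(ii), the conditional versions of $|\mathbf D|$ and $S^2$ have nonrandom positive lower bounds for large $n$.

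*Moments.* By (A.4), $J(L^jf)=\sum_s\chi_su_s$, where $\chi_s=W^{-1}\sum_tk_{st}f_{t-j}$. For each $s$, the nonzero $k_{st}$ are constant on two intervals of dates. Assumption 4(iii) therefore gives $\|\chi_s\|_\nu\le KW^{-1/2}$. Applying (A.2) given $\mathcal G$, and then Minkowski's inequality,

$$\|J(L^jf)\|_\nu^2\le K\sum_s\|\chi_s\|_\nu^2\le K.$$

Each $A_j$ is a finite sum of products of $4p$ variables bounded in $L^\nu$, so $\|A_j\|_{\nu/(4p)}\le K$. Put $r=\nu/(4p+2)>2$. Hölder's inequality and Lemma A.2 give $\|g\|_r+\|d/T\|_r\le K$.

*Removing the conditioning.* Let $\Gamma_n=n^{-1}\sum_iE(|g_i|^r+|d_i/T|^r\mid\mathcal G)$, so that $E\Gamma_n\le K$. For any fixed $K_2$, Lemma A.6 applies conditionally on $\mathcal G$, uniformly over the event $\{\Gamma_n\le K_2\}$. The complement of this event has probability at most $K/K_2$. Letting $n\to\infty$ and then $K_2\to\infty$ gives the standard normal limit and $\tilde\Omega=O_p(1)$. ∎
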